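\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ugamma}{\underline{\gamma}}

\title{The Stable Resolution Limit of Total Variation Regularization\\ as a Function of the Relative Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spike deconvolution method is support stable if, under small noise, it returns the correct number of point sources with accurate positions and amplitudes. Ferreira Da Costa and Chi proposed a separation $\gamma^\star/N$, determined by the point spread function (PSF), as a sufficient condition for the Beurling-LASSO to be support stable on two sources when the number $N$ of samples is large. We replace it by a closed-form condition that is necessary and sufficient at finite $N$. The resulting resolution limit is a function $\gamma(\theta)$ of the relative phase $\theta$ of the sources, and it can differ from $\gamma^\star$ by an arbitrarily large factor in either direction. For the ideal low-pass filter, where $\gamma^\star\approx1.132$, we prove that $\gamma(\theta)\sim 0.4235\ldots\times\theta$ as $\theta\to0$, with an explicit sharp constant. For band-limited exponential PSFs, $\gamma(\theta)/\gamma^\star$ is unbounded for every $0<\theta<\pi$, so the earlier condition is not sufficient for complex amplitudes. We also determine, for a general PSF, which phases allow stable recovery at separations $o(1/N)$, and we treat several close pairs at once.
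\end{abstract}

\section{Introduction}

Spike deconvolution is the task of locating point sources from a blurred and noisy record of them. It arises in radar, spectral analysis and optical imaging, where the blur is a band-limited point spread function (PSF). A standard convex method is the Beurling-LASSO \cite{dCG}, which penalizes the total variation (TV) norm of a measure. In many applications the number of sources is itself of interest, and one asks how close two sources can be before the estimator miscounts them.

Ferreira Da Costa and Chi \cite{FC} addressed this question with a single constant $\gamma^\star$ for each PSF, meant to cover all complex amplitudes. In this paper we solve the two-source problem exactly. The answer depends strongly on the relative phase of the sources, and the worst phase need not be $0$ or $\pi$.

\subsection{Observation model}

We use the model of \cite{FC}. The PSF $g\in L_2(\R)$ is real and non-zero. Its Fourier transform $G$ satisfies $G(-f)=\overline{G(f)}$ and vanishes outside $[-B/2,B/2]$. For $N=2n+1$, put $g_j=G(jB/N)$. A complex measure $\mu$ on $\T=\R/\Z$ is observed through
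\[
(\Phi\mu)_j=g_j\int_\T e^{-2\pi ijt}\,d\mu(t),\qquad |j|\le n .
\]
The data are $\bm z=\Phi\mu_\star+\bm w$, where $\bm w$ is noise and $\mu_\star=\sum_{s=1}^Lc_s\delta_{t_s}$ has distinct positions and non-zero amplitudes with signs $\sigma_s=c_s/|c_s|$. Our main concern is a \emph{pair}, $L=2$. Its separation and relative phase are
\[
\Delta=|t_1-t_2|_\T\in(0,\tfrac12],\qquad \theta=\arccos\Re(\bar\sigma_1\sigma_2)\in[0,\pi].
\]

\subsection{Reconstruction by total variation regularization}

For $\lambda>0$, the Beurling-LASSO solves
\begin{equation}\label{eq:blasso}
\min_{\mu}\ \tfrac12\|\bm z-\Phi\mu\|_2^2+\lambda\|\mu\|_{\rm TV}
\end{equation}
over complex Radon measures on $\T$.

\subsection{Resolution limit of spike deconvolution}

The stable resolution limit is the separation beyond which the following property holds.

\begin{defn}[Support stability]
The Beurling-LASSO is support stable at $\mu_\star$ if, for all sufficiently small $\bm w\neq0$, one can choose $\lambda>0$ and a minimizer of \eqref{eq:blasso} with exactly $L$ spikes, whose positions and amplitudes are within $O(\|\bm w\|_2)$ of those of $\mu_\star$. For short, we then call $\mu_\star$ stable.
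\end{defn}

This definition lets $\lambda$ depend on $\bm w$ in any way, so our instability results exclude every tuning rule. Whenever we prove stability, we obtain the stronger form used in \cite{FC}: one can take $\lambda=\alpha^{-1}\|\bm w\|_2$ for some $\alpha>0$, and the minimizer is unique.

\subsection{Overview of the main result}

The main theorem of \cite{FC} (Theorem~6; we use the arXiv numbering) states that, under four hypotheses (H1)--(H4) on the PSF, every pair with $\Delta>\gamma^\star/N$ is stable once $N$ is large. Our results are as follows.

\begin{thm}[main results, informal statement]
A pair is stable if and only if an explicit function, determined by the PSF, $N$, $\Delta$ and $\theta$, has non-degenerate maxima equal to $1$ at the sources and is smaller elsewhere. As $N\to\infty$, this gives a limit $\gamma(\theta)\ge\theta/\pi$ for $N\Delta$. Moreover:
\begin{enumerate}
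\item At every separation, however small, an open set of phases is stable.
\item For the ideal low-pass filter, $\gamma(\theta)\sim\frac{\theta}{\pi}\sqrt{35/(9+2\sqrt{29})}$ as $\theta\to0$.
\item For each $0<\theta<\pi$ and each $C>0$, there is a PSF satisfying (H1)--(H4) for which some pair of phase $\theta$ with $\Delta>C\gamma^\star/N$ is unstable, for all large $N$.
\end{enumerate}
\end{thm}

The first two items give stability far below $\gamma^\star/N$. The third shows that Theorem~6 of \cite{FC} does not hold as stated for complex amplitudes. The gap lies in Lemma~8 of that paper, which applies a fact about real measures to complex ones. A real certificate has zero derivative at each source. A complex certificate need only be tangent to the unit circle there, and the minimal norm certificate generally has non-zero derivative; see \eqref{eq:speed}. For $\theta\in\{0,\pi\}$ the difference disappears, and our certificate is the one computed in \cite{FC}.

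\subsection{Connections to related works}

Noiseless recovery by TV minimization under a separation of order $1/N$ is due to Cand\`es and Fernandez-Granda \cite{CFG,FG}. Duval and Peyr\'e \cite{DP} showed, for real measures, that support stability is governed by the minimal norm certificate and that this certificate can be found from a linear system. We follow their method. The interpolation problem that we use, in which only the derivative of the modulus vanishes, appears for vector-valued measures in Golbabaee and Poon \cite{GP}. A related construction for complex amplitudes is in Li and Tang \cite{LT}. Sufficient separations for many sources are given in \cite{LT,PKP}; they are not sharp for a pair and do not depend on its phase. Splitting the two-source certificate into even and odd parts, and letting $N\to\infty$, are ideas from \cite{FC}.

For positive sources, Denoyelle, Duval and Peyr\'e \cite{DDP} introduced the limit of the certificate as the sources collide. Our colliding limit is a complex version of theirs, with one extra parameter. Duval \cite{Duval} characterized non-degeneracy for positive sources and verified it for Laplace and certain Gaussian measurements. For the ideal low-pass filter we are not aware of an earlier proof covering two positive sources at all separations, and we supply one in Lemma~\ref{lem:inphase}.

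He, Liu and Wang \cite{HLW} recently studied how the relative phase affects two-point resolution at a given noise level. Their limits do not refer to a particular estimator, and they improve when the sources are out of phase. The limit studied here belongs to the Beurling-LASSO and persists as the noise vanishes.

\subsection{Organization of the paper}

Section~\ref{sec:pre} relates support stability to a certificate. Section~\ref{sec:main} states the main results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:ext} treats more sources, and Section~\ref{sec:concl} concludes. Two longer arguments are in the appendices.

\section{Prerequisites}\label{sec:pre}

\subsection{Mathematical notations}

We measure positions by $x=\pi Nt\in\R/\pi N\Z$, so the sampled frequencies are $f_j=2j/N\in(-1,1)$. Let $\varrho_N$ be the probability measure proportional to $\sum_j|g_j|^2\delta_{f_j}$. Let $\varrho_\infty$ be the one proportional to $|G(Bf/2)|^2df$ on $[-1,1]$. Both are even. The normalized autocorrelations
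\[
\kappa_N(x)=\int e^{ifx}\,d\varrho_N(f),\qquad N\le\infty,
\]
are even entire functions, real on $\R$, with $|\kappa_N(x)|\le e^{|\Im x|}$. When $N=\infty$, positions lie in $\R$. Asymptotic statements use one hypothesis:
\begin{equation}\tag{H}\label{H}
\sup_{|x|\le\pi N/2}|\kappa_N(x)-\kappa_\infty(x)|\longrightarrow0\qquad(N\to\infty).
\end{equation}
It follows from (H1)--(H4) by \cite[Lemma~10]{FC}. It also holds whenever $|G|^2$ is Riemann integrable. To see this, compare $\frac2N\sum_jW(f_j)e^{if_jx}$ with $\int_{-1}^1W(f)e^{ifx}df$ on $|x|\le\pi N/2$. If $W$ is the indicator of an interval, the difference is $O((1+|x|)/N)$ and both terms are $O(1/|x|)$, so the difference tends to $0$ uniformly. The general case follows by squeezing $W$ between step functions.

\subsection{Stability of the Beurling-LASSO estimator}

Let $\Gamma$ be the real-linear differential at $\mu_\star$ of the map $(c_s,x_s)_{s\le L}\mapsto\Phi(\sum_sc_s\delta_{x_s})$. Consider functions
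\begin{equation}\label{eq:form}
Q(x)=\sum_{s=1}^L\big[\alpha_s\kappa_N(x-x_s)+b_s\sigma_s\kappa_N'(x-x_s)\big],\qquad\alpha_s\in\C,\quad b_s\in\R,
\end{equation}
subject to
\begin{equation}\label{eq:interp}
Q(x_s)=\sigma_s,\qquad\Re\big(\bar\sigma_sQ'(x_s)\big)=0,\qquad s=1,\dots,L.
\end{equation}
This is a real $3L\times3L$ system. Up to invertible diagonal scalings its matrix is $\Gamma^\top\Gamma$, or equivalently the real Gram matrix in $L_2(\varrho_N)$ of the functions $e^{-ifx_s}$, $ie^{-ifx_s}$ and $i\sigma_sfe^{-ifx_s}$. It is therefore invertible exactly when $\Gamma$ is injective, and it is always invertible for $N=\infty$. We denote its solution by $Q_V$. We call $Q_V$, or $|Q_V|^2$, \emph{non-degenerate} if $|Q_V|<1$ away from the sources and $(|Q_V|^2)''(x_s)<0$ for every $s$.

\begin{prop}\label{prop:stab}
Let $N<\infty$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is injective and $Q_V$ is non-degenerate, then $\mu_\star$ is stable.
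\item[(b)] If $\Gamma$ is injective and $\mu_\star$ is stable, then $\sup|Q_V|\le1$.
\item[(c)] If $2L+1$ consecutive $g_j$ are non-zero, then $\Gamma$ is injective, and $\mu_\star$ is stable if and only if $Q_V$ is non-degenerate.
\end{enumerate}
\end{prop}

Parts (a) and (b) adapt arguments of \cite{DP,GP}, and (c) settles the boundary cases. The proof is in Appendix~\ref{app:stab}.

\section{Main Result}\label{sec:main}

Fix $N\le\infty$ and write $\kappa=\kappa_N$, $m=\int f^2d\varrho_N$ and $m_4=\int f^4d\varrho_N$. For $\beta=2h>0$ and $\theta\in[0,\pi]$, put $k_\ell=\kappa^{(\ell)}(\beta)$, $q_\pm=(1\pm\cos\theta)/2$, and
\[
C_\pm=(m\pm k_2)(1\pm k_0)-k_1^2,\qquad D=q_+(1-k_0)C_++q_-(1+k_0)C_-,\qquad b=\frac{k_1(k_0-\cos\theta)}{D}.
\]
We will see that $C_\pm$ and $D$ are positive wherever they are used. With $u(x)=\kappa(x-h)+\kappa(x+h)$ and $v(x)=\kappa(x-h)-\kappa(x+h)$, define
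\begin{equation}\label{eq:profile}
R=\frac{1-bk_1}{1+k_0}\,u-b\,v',\qquad S=\frac{1+bk_1}{1-k_0}\,v-b\,u',\qquad P^N_{\beta,\theta}=q_+R^2+q_-S^2 .
\end{equation}
The \emph{profile} $P=P^N_{\beta,\theta}$ is even, and it is non-degenerate when $P''(h)<0$ and $P<1$ away from $\pm h$ (modulo $\pi N$). With $\sup\emptyset=0$, set
\[
\gamma(\theta)=\frac1\pi\sup\{\beta:\ P^\infty_{\beta,\theta}\text{ is degenerate}\},\qquad
\ugamma(\theta)=\frac1\pi\sup\{\beta:\ \sup P^\infty_{\beta,\theta}>1\}.
\]
These can differ only if, beyond $\pi\ugamma(\theta)$, some profile is degenerate without exceeding $1$.

To describe colliding sources, take $N=\infty$ and define, for $\omega\ge0$,
\begin{equation}\label{eq:Qomega}
Q_\omega=\kappa-\nu(\kappa''+m\kappa)-\frac{i\omega}{m}\kappa',\qquad\nu=\frac{\omega^2-m}{m_4-m^2},\qquad F_\omega(x)=\frac{1-|Q_\omega(x)|^2}{x^4}.
\end{equation}
The singularity of $F_\omega$ at $0$ is removable. Let $\Omega=\{\omega\ge0:F_\omega>0\text{ on }\R\}$.

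\begin{thm}[Phase-dependent stable resolution limit]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Let $N$ be such that five consecutive $g_j$ are non-zero. A pair is stable if and only if $P^N_{\pi N\Delta,\theta}$ is non-degenerate. For every $\Delta$, this is the case for all $\theta$ in a neighborhood of $\arccos\kappa_N(\pi N\Delta)$.
\end{enumerate}
In the remaining parts, assume only \eqref{H}.
\begin{enumerate}
\item[(ii)] The function $\gamma$ is bounded, and $\theta/\pi\le\ugamma(\theta)\le\gamma(\theta)$. For every closed $\Theta\subset[0,\pi]$ and $\varepsilon>0$ there is $N_0$ such that, for $N\ge N_0$, all pairs with $\theta\in\Theta$ and $N\Delta\ge\sup_\Theta\gamma+\varepsilon$ are stable.
\item[(iii)] If $0\le\gamma_0<\ugamma(\theta)$, there is $\gamma_1>\gamma_0$ such that pairs with phase $\theta$ and $N\Delta=\gamma_1$ are unstable for all large $N$.
\item[(iv)] The set $\Omega$ is a subinterval of $[0,1]$ with $\sqrt m$ in its interior. Consider a sequence of pairs with $N\to\infty$, $N\Delta\to0$ and $\theta/(\pi N\Delta)\to\omega<\infty$. They are eventually stable if $\omega\in\Omega$, and eventually unstable if $\omega\notin\overline\Omega$.
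\end{enumerate}
\end{thm}

Taking $\Theta=[0,\pi]$ in (ii) gives a limit valid for all complex amplitudes. In our notation, the constant $\gamma^\star$ of \cite{FC} is $1/\pi$ times the supremum of those $\beta$ for which $P^\infty_{\beta,0}$ or $P^\infty_{\beta,\pi}$ exceeds $1$ or has non-negative second derivative at $h$. Hence
\begin{equation}\label{eq:compare}
\max\{\ugamma(0),\ugamma(\pi)\}\le\gamma^\star\le\max\{\gamma(0),\gamma(\pi)\}.
\end{equation}
The next two theorems show how far $\gamma(\theta)$ can be from $\gamma^\star$. The first concerns the ideal low-pass filter, for which \cite{FC} reports $\gamma^\star\approx1.132$.

\begin{thm}[Ideal low-pass filter]\label{thm:sinc}
Let $G$ be constant on its band, and put $\omega_\star=\sqrt{(9+2\sqrt{29})/35}$. Then $\gamma(0)=0$, $\Omega=[0,\omega_\star)$, and
\[
\lim_{\theta\to0}\frac{\gamma(\theta)}\theta=\lim_{\theta\to0}\frac{\ugamma(\theta)}\theta=\frac1{\pi\omega_\star}=0.4235\ldots
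\]
For all sufficiently small $\theta>0$, $\pi\gamma(\theta)$ is the largest root $\beta$ of $\cos(\theta/2)R(0)=1$.
\end{thm}

Thus at small phases the limit is reached when the certificate saturates midway between the sources.

\begin{thm}[Real signs need not be the worst case]\label{thm:counter}
For $M>0$, let $G(f)=(1+(2Mf/B)^2)^{-1}$ on $(-B/2,B/2)$ and $G=0$ elsewhere. This PSF satisfies (H1)--(H4) of \cite{FC}. As $M\to\infty$,
\[
\frac{\gamma^\star}{M}\to0,\qquad\text{whereas}\qquad\liminf\frac{\ugamma(\theta)}{M}>0\quad\text{for every }\theta\in(0,\pi).
\]
\end{thm}

This PSF is a two-sided exponential followed by an ideal low-pass filter. Together with Theorem~\ref{thm:main}(iii), the result shows that no fixed multiple of $\gamma^\star/N$ is a sufficient separation for all PSFs.

\section{Proof of Theorems \ref{thm:main}, \ref{thm:sinc} and \ref{thm:counter}}\label{sec:proofs}

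The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item We solve \eqref{eq:interp} for a pair, which gives (i).
\item We let $N\to\infty$ with the rescaled separations bounded below, which gives (ii) and (iii).
\item We let the sources collide, which gives (iv).
\end{enumerate}
The two particular PSFs are treated afterwards.

\subsection{The certificate of a pair}

By translation we may assume $x_1=-h$ and $x_2=h$, with $\beta=2h=\pi N\Delta$. In $L_2(\varrho_N)$, the Gram determinant of the even functions $(\cos fh,f\sin fh)$ is $C_+/4$, and that of the odd functions $(\sin fh,f\cos fh)$ is $C_-/4$. So $C_+$ and $C_-$ are both positive exactly when the four functions $e^{\pm ifh},fe^{\pm ifh}$ are linearly independent. In that case $|k_0|<1$, $D>0$, and \eqref{eq:interp} is uniquely solvable. This holds for $N=\infty$. It also holds under the hypothesis of (i), because confluent Vandermonde matrices are invertible.

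\begin{lem}\label{lem:closed}
If $C_\pm>0$, then $Q_V=\frac{\sigma_1+\sigma_2}2R+\frac{\sigma_2-\sigma_1}2S$ and $|Q_V|^2=P^N_{\beta,\theta}$. Moreover,
\begin{equation}\label{eq:speed}
|Q_V'(h)|=\sqrt{q_+q_-}\;|k_1|\,(C_++C_-)/D .
\end{equation}
\end{lem}

\begin{proof}
The derivative terms of the stated function add up to $b\sigma_1\kappa'(x+h)-b\sigma_2\kappa'(x-h)$, so it has the form \eqref{eq:form}. At $x=h$,
\[
(u,u',u'')=(1+k_0,\ k_1,\ k_2-m),\qquad(v,v',v'')=(1-k_0,\ -k_1,\ -m-k_2).
\]
Hence $R(h)=S(h)=1$. Since $k_0-\cos\theta=q_-(1+k_0)-q_+(1-k_0)$, we also get
\[
R'(h)=\frac{k_1+bC_+}{1+k_0}=\frac{q_-k_1(C_++C_-)}D,\qquad S'(h)=\frac{bC_--k_1}{1-k_0}=-\frac{q_+k_1(C_++C_-)}D .
\]
The numbers $(\sigma_2\pm\sigma_1)/2$ are orthogonal in $\R^2$ and have squared moduli $q_\pm$. The squared modulus of the stated function is therefore $P$, and $P'(h)=2q_+R'(h)+2q_-S'(h)=0$. As $R$ is even and $S$ is odd, \eqref{eq:interp} holds at both sources. Finally, $|Q_V'(h)|^2=q_+R'(h)^2+q_-S'(h)^2$ gives \eqref{eq:speed}.
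\end{proof}

When only the profile matters we take $\sigma_2=\bar\sigma_1=e^{i\theta/2}$, so that $Q_V=\cos(\theta/2)R+i\sin(\theta/2)S$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The equivalence follows from Lemma~\ref{lem:closed} and Proposition~\ref{prop:stab}(c). If $\cos\theta=k_0$, then $b=0$ and $q_\pm=(1\pm k_0)/2$. With $\mathcal E$ the span of $e^{\pm ifh}$ in $L_2(\varrho_N)$, this gives
\[
1-P(x)=1-\frac{u(x)^2}{2(1+k_0)}-\frac{v(x)^2}{2(1-k_0)}=\operatorname{dist}^2(e^{ifx},\mathcal E),
\]
which is the null spectrum of the MUSIC method \cite{Schmidt}. It is positive away from $\pm h$, since three distinct exponentials are linearly independent. Also $-P''(h)=2\operatorname{dist}^2(fe^{ifh},\mathcal E)>0$. Non-degeneracy persists for nearby $\theta$, because $P$ varies continuously in $C^2$ on a compact circle while $P(h)=1$ and $P'(h)=0$.
\end{proof}

\subsection{Asymptotic analysis of the certificate}

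Assume \eqref{H}. We consider sequences with $N\to\infty$, where the value $N=\infty$ is allowed, and we suppress the index. By \eqref{H}, the Riemann--Lebesgue lemma and Vitali's theorem,
\begin{equation}\label{eq:kconv}
\kappa_N\to\kappa_\infty,\qquad\kappa_N(y+\cdot)\to0\quad\text{if }\operatorname{dist}(y,\pi N\Z)\to\infty,
\end{equation}
locally uniformly on $\C$, and hence with all derivatives. For $N=\infty$ the distance means $|y|$.

We also use the following consequence of the maximum principle, which we call \emph{division}. If entire functions converge locally uniformly and are divisible by convergent monic polynomials of a fixed degree, then the quotients converge locally uniformly. We apply it to the entire extension of $1-|Q_V|^2$.

\begin{lem}\label{lem:decouple}
Consider a sequence of configurations of $L$ sources with convergent signs, partitioned into singletons and pairs. Suppose that the distances in $x$ between different groups tend to infinity, and that the parameters $(\beta,\theta)$ of each pair converge in $(0,\infty)\times[0,\pi]$. Then \eqref{eq:interp} is eventually uniquely solvable. If the limiting profile $P^\infty_{\beta,\theta}$ of every pair is non-degenerate, then $Q_V$ is eventually non-degenerate. If one of these profiles exceeds $1$, then eventually $\sup|Q_V|>1$.
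\end{lem}

\begin{proof}
By \eqref{eq:kconv}, the matrix of \eqref{eq:interp} converges to a block diagonal matrix. Its blocks are the invertible matrices of the individual groups for $N=\infty$. So the coefficients in \eqref{eq:form} converge. Recentered at a group, $Q_V$ then converges locally uniformly on $\C$ to the certificate of that group alone. Along points whose distance from all sources tends to infinity, $Q_V\to0$. This already proves the last assertion.

For a singleton the limit is $\sigma_s\kappa_\infty$, which is non-degenerate because $\varrho_\infty$ has a density. Suppose the limits for the pairs are non-degenerate too. Divide $1-|Q_V|^2$ by $\prod_s(x-x_s)^2$, with $s$ ranging over one group. By division, the recentered quotient converges locally uniformly to a function positive on $\R$. Points at which non-degeneracy fails therefore cannot stay within bounded distance of a group along any subsequence. Nor can they move away from all groups, since then $Q_V\to0$ at those points.
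\end{proof}

In particular, the set of $(\beta,\theta)$ for which $P^\infty_{\beta,\theta}$ is non-degenerate is open in $(0,\infty)\times[0,\pi]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
If $\gamma$ were unbounded, there would be degenerate profiles $P^\infty_{\beta,\theta}$ with $\beta\to\infty$. After passing to a subsequence, this contradicts Lemma~\ref{lem:decouple} for two singletons.

Suppose $\sup P^\infty_{\beta,\theta}\le1$. Then $Y=\sin(\theta/2)S$ is real, of exponential type at most $1$, and bounded by $1$ on $\R$. Such a function satisfies $Y'^2+Y^2\le1$ \cite[Section~11.4]{Boas}, so $\arcsin Y$ is $1$-Lipschitz. Since $Y(\pm h)=\pm\sin(\theta/2)$, we get $\theta\le\beta$. Hence $\ugamma(\theta)\ge\theta/\pi$. The inequality $\ugamma\le\gamma$ is immediate.

If no $N_0$ existed, there would be unstable pairs with $N\to\infty$, convergent signs, $\theta\to\theta_0\in\Theta$ and $\beta\to\beta_0\in(\pi\gamma(\theta_0),\infty]$. Apply Lemma~\ref{lem:decouple}, with one pair if $\beta_0<\infty$ and with two singletons otherwise. Proposition~\ref{prop:stab}(a) then gives a contradiction.

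For (iii), choose $\gamma_1>\gamma_0$ with $\sup P^\infty_{\pi\gamma_1,\theta}>1$, and use Lemma~\ref{lem:decouple} and Proposition~\ref{prop:stab}(b).
\end{proof}

\subsection{Non-degeneracy for colliding sources}\label{sec:collide}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
For $\omega=\sqrt m$ we have $\nu=0$, and $1-|Q_\omega(x)|^2$ is the squared distance from $e^{ifx}$ to the span of $1$ and $f$ in $L_2(\varrho_\infty)$. It is positive for $x\ne0$, and $F_{\sqrt m}(0)=(m_4-m^2)/4>0$. So $\sqrt m\in\Omega$. The set $\Omega$ is relatively open, because $F_\omega(x)$ is jointly continuous and $Q_\omega(x)\to0$ as $|x|\to\infty$, locally uniformly in $\omega$. Bernstein's inequality gives $\omega=|Q_\omega'(0)|\le1$ on $\Omega$.

By \eqref{eq:Qomega}, $F_\omega(x)$ is concave in $\omega^2$ for each $x$. Hence $\Omega$ is an interval. Moreover, if $F_\omega\ge0$ on $\R$, then all points strictly between $\omega$ and $\sqrt m$ lie in $\Omega$. It follows that $\sup|Q_\omega|>1$ whenever $\omega\notin\overline\Omega$.

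Now let $N\to\infty$ (again allowing $N=\infty$), $\beta\to0$ and $\theta/\beta\to\omega$. The measures $\varrho_N$ converge weakly to $\varrho_\infty$, so their moments converge. Taylor expansion gives, uniformly in $N$,
\[
k_0=1-\tfrac m2\beta^2+O(\beta^4),\quad k_1=-m\beta+O(\beta^3),\quad C_+=(m_4-m^2)\beta^2+O(\beta^4),\quad C_-=O(\beta^4).
\]
Eventually $C_+>0$. Also $C_->0$ eventually, because $\tan(fh)/f$ is strictly increasing on $(0,1]$ for small $h$, and $\varrho_N$ has at least two support points there. Since $q_-=O(\beta^2)$,
\[
D=\tfrac12m(m_4-m^2)\beta^4+O(\beta^6),\qquad k_0-\cos\theta=\tfrac12(\omega^2-m)\beta^2+o(\beta^2).
\]
Thus $b\beta\to-\nu$ and $bk_1\to m\nu$. Furthermore $u=2\kappa_N+O(\beta^2)$ and $v=-\beta\kappa_N'+O(\beta^3)$, with their derivatives, uniformly on horizontal strips. Substituting in \eqref{eq:profile} yields, uniformly on such strips,
\[
R=(1-m\nu)\kappa_N-\nu\kappa_N''+o(1),\qquad\beta S=-\tfrac2m\kappa_N'+o(1).
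\]
By \eqref{eq:kconv}, $Q_V\to Q_\omega$ locally uniformly on $\C$, and $Q_V\to0$ along points that move away from the sources. By division,
\begin{equation}\label{eq:Fconv}
F(x):=\frac{1-P^N_{\beta,\theta}(x)}{(x^2-h^2)^2}\longrightarrow F_\omega(x)\qquad\text{locally uniformly on }\C .
\end{equation}
So the profile is eventually non-degenerate if $\omega\in\Omega$, and eventually exceeds $1$ if $\omega\notin\overline\Omega$. Proposition~\ref{prop:stab} completes the proof.
\end{proof}

\subsection{The ideal low-pass filter}

Here $\kappa=\kappa_\infty=\sin x/x$, $m=1/3$ and $m_4=1/5$. The following lemma is proved in Appendix~\ref{app:inphase}.

\begin{lem}\label{lem:inphase}
For the ideal low-pass filter, $P^\infty_{\beta,0}$ is non-degenerate for every $\beta>0$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sinc}]
Lemma~\ref{lem:inphase} gives $\gamma(0)=0$.

\emph{The interval $\Omega$.} In terms of the spherical Bessel functions $j_\ell$, formula \eqref{eq:Qomega} reads
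\[
Q_\omega=j_0-d\,j_2+3i\omega j_1,\qquad d=(15\omega^2-5)/2 .
\]
Differentiate $|Q_\omega|^2$ using $j_0'=-j_1$, $j_1'=j_1/x-j_2$ and $j_2'=j_1-3j_2/x$. Then eliminate $j_0$ and the powers of $1/x$ with $(2\ell+1)j_\ell/x=j_{\ell-1}+j_{\ell+1}$. The result is
\begin{equation}\label{eq:bessel}
\tfrac{35}2(|Q_\omega|^2)'=2(7d^2+8d-35)\,j_1j_2+9d\,j_1j_4-21d(1+d)\,j_2j_3 .
\end{equation}
On $(0,4]$ the functions $j_1,\dots,j_4$ are positive. Lommel's formula $\int_0^xt^2j_\ell^2\,dt=\frac{x^3}2(j_\ell^2-j_{\ell-1}j_{\ell+1})$ \cite[Section~5.11]{Watson} gives $j_2^2>j_1j_3$ and $j_3^2>j_2j_4$. Hence $j_1j_4<j_2j_3$ on $(0,4]$.

For $\omega=0$ we have $d=-5/2$, and all three coefficients in \eqref{eq:bessel} are negative. So $F_0>0$ on $[0,4]$, including at $0$ because $j_1j_2\sim x^3/45$.

For $\omega=\omega_\star$ we have $d=(3\sqrt{29}-4)/7=1.736\ldots$, and the first coefficient vanishes. The remaining sum is negative on $(0,4]$, and near $0$ it is asymptotic to a negative multiple of $x^5$. So $F_{\omega_\star}(0)=0$, $F''_{\omega_\star}(0)>0$, and $F_{\omega_\star}>0$ on $(0,4]$.

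For $x\ge4$, the trigonometric formulas for $j_\ell$ give $x|j_0|\le1$, $x^2j_1^2\le1+x^{-2}$ and $x^2j_2^2\le1+3x^{-2}+9x^{-4}<1.11^2$. For both values of $\omega$, therefore,
\[
x^2|Q_\omega|^2\le(1+1.11|d|)^2+\tfrac{17}{16}\cdot9\omega^2<15<x^2 .
\]
Thus $F_0>0$ on $\R$, while $F_{\omega_\star}\ge0$ vanishes exactly at $0$. Concavity in $\omega^2$ gives $\Omega=[0,\omega_\star)$.

\emph{The limit at small phases.} Take degenerate profiles $P^\infty_{\beta,\theta}$ with $\theta\to0$. The values $\beta$ are bounded by Theorem~\ref{thm:main}(ii). They have no positive accumulation point, by Lemma~\ref{lem:inphase} and openness. So $\beta\to0$, and Section~\ref{sec:collide} shows that $\liminf\theta/\beta\ge\omega_\star$. This gives $\limsup\gamma(\theta)/\theta\le1/(\pi\omega_\star)$. Conversely, for each $\omega>\omega_\star$, the profile with $\beta=\theta/\omega$ exceeds $1$ when $\theta$ is small. So $\liminf\ugamma(\theta)/\theta\ge1/(\pi\omega_\star)$.

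\emph{The equation for $\gamma(\theta)$.} Let $\beta=\pi\gamma(\theta)$ with $\theta>0$. This profile is degenerate, by openness, and it is a limit of non-degenerate ones. So the function $F$ in \eqref{eq:Fconv} is non-negative and has a real zero. As $\theta\to0$ we have $\theta/\beta\to\omega_\star$. For small $\theta$, the even function $F$ is therefore strictly convex on a fixed neighborhood of $0$ and positive outside it. Hence $F(0)=0$. Since $S(0)=0$ and $R(0)\to1$, this means $\cos(\theta/2)R(0)=1$. Every root of this equation gives a degenerate profile, so there is no larger root.
\end{proof}

\subsection{The band-limited exponential PSF}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Hypotheses (H1)--(H3) ask that $g$ be real, non-zero and band-limited with $G$ bounded, which is clear. Hypothesis (H4) asks that $\sum_{j\ne0}\kappa_\infty^{(\ell)}(x+\pi Nj)$ be bounded and tend to $0$ uniformly on $|x|\le\pi N/2$, for $\ell\le3$. Two integrations by parts give $\kappa_\infty^{(\ell)}(x)=c\sin(x+\ell\pi/2)/x+O(x^{-2})$. Since $N$ is odd, the leading terms alternate in sign, and the sum is $O(1/N)$.

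We have $\kappa_\infty(x)=\chi_M(x/M)$, where
\[
\chi_M(y)=c_M\int_{-M}^M\frac{e^{ify}}{(1+f^2)^2}\,df,\qquad\chi_M(0)=1,\qquad\chi_\infty(y)=(1+|y|)e^{-|y|}.
\]
The construction \eqref{eq:profile} commutes with dilation. We therefore work with the kernels $\chi_M$ and multiply separations by $M$ at the end. As $M\to\infty$, $\chi_M^{(\ell)}\to\chi_\infty^{(\ell)}$ uniformly on $\R$ for $\ell\le2$. For $\ell=3$ the convergence is uniform away from $0$, because the tail of the integral is $O(1/(M|y|))$. For $\chi_\infty$, direct computation gives
\begin{equation}\label{eq:matern}
k_0=(1+\beta)e^{-\beta},\qquad k_1=-\beta e^{-\beta},\qquad C_\pm=2e^{-\beta}(\sinh\beta\pm\beta).
\end{equation}
Write $y=x-h$. For $M=\infty$, the functions $R$ and $S$ are $C^1$, are annihilated by $(\partial_x^2-1)^2$ away from $\pm h$, and are combinations of $e^{-y}$ and $ye^{-y}$ for $y\ge0$.

\emph{Phases in $(0,\pi)$.} Let $M=\infty$. By \eqref{eq:interp}, $Q_V'(h)=i\tau\sigma_2$ for some real $\tau$. For $y\ge0$ we then have $Q_V=\sigma_2(1+y+i\tau y)e^{-y}$, and so
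\[
P=1+(\tau^2-1)y^2+O(y^3).
\]
As $\beta\to0$, \eqref{eq:matern} gives $|k_1|(C_++C_-)\sim4\beta^2$ and $D=O(\beta^3)$. Since $q_+q_->0$, \eqref{eq:speed} shows that $|\tau|\to\infty$. Fix $\beta_1=\beta_1(\theta)$ with $|\tau|>1$. The profile at $\beta_1$ exceeds $1$ for $M=\infty$, and hence for all large $M$. Thus $\ugamma(\theta)\ge M\beta_1/\pi$.

\emph{Phases $0$ and $\pi$.} Fix $\beta_0>0$. We show that, for large $M$, both profiles are non-degenerate for all $\beta\ge\beta_0$. By \eqref{eq:compare} this gives $\gamma^\star\le M\beta_0/\pi$, which suffices. All estimates below are uniform in $\beta\ge\beta_0$.

Let $r_M$ be $R$ if $\theta=0$ and $S$ if $\theta=\pi$. Then $P=r_M^2$, $r_M(h)=1$ and $r_M'(h)=0$. For $x\ge h$ we have $r_\infty=(1+y)e^{-y}$. On $[0,h]$, parity and the differential equation give, in the two cases,
\[
r_\infty=\frac{(\sinh h+h\cosh h)\cosh x-x\sinh x\sinh h}{\sinh h\cosh h+h},\qquad
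r_\infty=\frac{(\cosh h+h\sinh h)\sinh x-x\cosh x\cosh h}{\sinh h\cosh h-h}.
\]
Both are non-negative at $0$. Both increase on $[0,h]$, because $x\coth x$ and $x\tanh x$ are increasing. The second derivative at $h$ is $-1$ from the right and $-\big(\frac{\sinh\beta-\beta}{\sinh\beta+\beta}\big)^{\pm1}$ from the left. All these values are at most $-c_0$, for some $c_0=c_0(\beta_0)>0$.

The function $r_\infty''$ jumps at $h$, so the passage to finite $M$ needs care. Write
\[
r_M=H_M(y)-b_M\chi_M'(y),
\]
where $H_M$ is a combination of $\chi_M(y)$, $\chi_M(y+\beta)$ and $\chi_M'(y+\beta)$. By \eqref{eq:matern}, all coefficients are bounded and converge uniformly. So $r_M\to r_\infty$ uniformly on $\R$. On $|y|\le\beta_0/2$, we also have $H_M''\to H_\infty''$ uniformly, and $H_\infty''$ is uniformly Lipschitz. Since $\chi_\infty'''(0\pm)=\pm2$, the one-sided second derivatives above give
\[
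H_\infty''(0)+2|b_\infty|\le-c_0 .
\]
For the remaining term, note that $f(fy-\sin fy)$ has the sign of $y$ for every $f\neq0$. Extending the integral to the whole line therefore gives
\[
|\chi_M'(y)-y\chi_M''(0)|=c_M\Big|\int_{-M}^M\frac{f(fy-\sin fy)}{(1+f^2)^2}\,df\Big|\le\frac{c_M}{c_\infty}|y|(1-e^{-|y|})\le\frac{c_M}{c_\infty}\,y^2 .
\]
By Taylor's formula there is $y_0\in(0,\beta_0/2)$ such that $r_M\le1-c_0y^2/4$ on $|y|\le y_0$, for all large $M$ and for $M=\infty$. By monotonicity, $r_\infty\le1-c_0y_0^2/4$ on the rest of $[0,\infty)$, and $r_\infty\ge0$ on all of $[0,\infty)$. Uniform convergence now shows that $r_M^2$ is non-degenerate for large $M$.
\end{proof}

\section{Extension to Multiple Point Sources}\label{sec:ext}

Theorem~11 of \cite{FC} considers one close pair among well-separated single sources. Lemma~\ref{lem:decouple} allows several close pairs, each governed by its own phase.

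\begin{thm}\label{thm:multi}
Assume \eqref{H}, and fix $L$ and $\varepsilon>0$. For each $N$, let $\mu_\star$ have $L$ sources, with a fixed partition into singletons and pairs. Suppose that $N$ times the distance on $\T$ between any two groups tends to infinity. Suppose also that the $p$-th pair has a fixed phase $\theta_p$ and a separation $\Delta_p\ge\varepsilon/N$.

If $N\Delta_p\ge\gamma(\theta_p)+\varepsilon$ for all $p$, then $\mu_\star$ is stable for all large $N$. If for some $p$ we have $\pi N\Delta_p\to\beta$ with $\sup P^\infty_{\beta,\theta_p}>1$, then $\mu_\star$ is unstable for all large $N$.
\end{thm}

\begin{proof}
Every subsequence has a further subsequence along which the signs converge and each $N\Delta_p$ converges in $[\varepsilon,\infty]$. Split every pair with infinite limit into two singletons. Lemma~\ref{lem:decouple} and Proposition~\ref{prop:stab} give the conclusion along this subsequence, and hence for all large $N$.
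\end{proof}

The effect of multiple snapshots is raised as a question in \cite{FC}. In that setting the amplitudes are vectors in $\C^K$, and the TV norm is built on the Euclidean norm. Our proofs use only the real inner product of the amplitude space. All the theorems therefore hold unchanged with $\cos\theta=\Re\langle\sigma_1,\sigma_2\rangle$, and the snapshots affect the stability of a pair only through this number.

\section{Conclusions}\label{sec:concl}

Support stability of the Beurling-LASSO for two sources is decided exactly by the profile \eqref{eq:profile}. For the ideal low-pass filter, the resolution limit vanishes linearly with the relative phase, with a sharp explicit constant. For other PSFs, an intermediate phase can require a much larger separation than either real sign pattern.

Two questions remain open. We have not determined whether $\sup_\theta\gamma(\theta)=\gamma^\star$ for the particular PSFs tabulated in \cite{FC}; Theorem~\ref{thm:counter} shows only that this fails in general. We also do not know whether $\gamma=\ugamma$ for every PSF.

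\appendix

\section{Proof of Proposition \ref{prop:stab}}\label{app:stab}

Coordinates with $g_j=0$ do not affect the minimizers, so we discard them. Then $(\Phi^*\bm p)(x)=\sum_j\bar g_jp_je^{if_jx}$ defines an injective map. All inner products are real. By the standard optimality condition, $\hat\mu$ solves \eqref{eq:blasso} if and only if $\bm p=(\bm z-\Phi\hat\mu)/\lambda$ satisfies $|\Phi^*\bm p|\le1$ everywhere and $\Phi^*\bm p=d\hat\mu/d|\hat\mu|$ almost everywhere for $|\hat\mu|$.

For $\xi=(c_s,x_s)_s$, put $\varphi(\xi)=\Phi(\sum_sc_s\delta_{x_s})$, $J(\xi)=\sum_s|c_s|$ and $\Gamma_\xi=d\varphi(\xi)$. Let $\xi_\star$ be the true parameter. The equation $\Gamma_\xi^\top\bm p=\nabla J(\xi)$ says exactly that $\Phi^*\bm p$ satisfies \eqref{eq:interp} for $\xi$. Hence $Q_V=\Phi^*\bm p_V$ with $\bm p_V=\Gamma(\Gamma^\top\Gamma)^{-1}\nabla J(\xi_\star)$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $\Gamma$.

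\emph{(a)} Apply the implicit function theorem at $(\xi,\bm w,\lambda)=(\xi_\star,0,0)$ to
\[
\Gamma_\xi^\top\big(\varphi(\xi)-\varphi(\xi_\star)-\bm w\big)+\lambda\nabla J(\xi)=0 .
\]
The Jacobian in $\xi$ is $\Gamma^\top\Gamma$. For $\|\bm w\|_2\le\alpha\lambda$, with $\alpha\le1$ and $\lambda$ small, we obtain a solution
\[
\xi=\xi_\star+(\Gamma^\top\Gamma)^{-1}\big(\Gamma^\top\bm w-\lambda\nabla J(\xi_\star)\big)+O(\lambda^2).
\]
Its scaled residual is $\bm p=\bm p_V+\Pi\bm w/\lambda+O(\lambda)$. The function $|\Phi^*\bm p|^2$ equals $1$ with zero derivative at the new positions, and it is within $O(\alpha+\lambda)$ of $|Q_V|^2$ in $C^2$. For small $\alpha$ and $\lambda$, it is thus strictly concave near each source and below $1$ elsewhere. So $\xi$ gives a minimizer.

All minimizers have the same residual, by strict convexity of the quadratic term. They are therefore supported on these $L$ points, and injectivity of $\Gamma_\xi$ gives uniqueness. The choice $\lambda=\alpha^{-1}\|\bm w\|_2$ gives errors $O(\|\bm w\|_2)$.

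\emph{(b)} Let $\bm e$ be a unit vector with $\Pi\bm e=\bm e$, and take $\bm w=\epsilon\bm e$ with $\epsilon\downarrow0$. Stability provides $\lambda$ and a minimizer with parameter $\xi=\xi_\star+O(\epsilon)$. Its residual satisfies
\[
\lambda\bm p=O(\epsilon),\qquad\lambda\Pi\bm p=\epsilon\bm e+O(\epsilon^2),\qquad\Gamma_\xi^\top\bm p=\nabla J(\xi).
\]
Since $\sup|\Phi^*\bm p|=1$, the norm of $\bm p$ is bounded above and away from $0$. The first two relations then show that $\epsilon/\lambda$ is bounded above and away from $0$. Along a subsequence, $\epsilon/\lambda\to\rho>0$ and $\bm p\to\bm p_V+\rho\bm e$. Repeating the argument with $-\bm e$ and using convexity, we find that
\begin{equation}\label{eq:interior}
|Q_V\pm\rho\,\Phi^*\bm e|\le1\qquad\text{for all sufficiently small }\rho\ge0 .
\end{equation}
In particular $|Q_V|\le1$. If $\Pi=0$, then $\bm p\to\bm p_V$ along any sequence $\bm w\to0$, with the same conclusion.

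\emph{(c)} Injectivity of $\Gamma$ follows from the invertibility of confluent Vandermonde matrices. Suppose that $\mu_\star$ is stable and that $g_{j_0},\dots,g_{j_0+2L}$ are non-zero. For a non-zero amplitude $c$, the function
\[
Z(x)=c\,e^{if_{j_0}x}\prod_{s=1}^L\big(e^{2ix/N}-e^{2ix_s/N}\big)^2
\]
equals $\Phi^*\bm e$ for some $\bm e\neq0$. Since $Z$ and $Z'$ vanish at the sources, $\Pi\bm e=\bm e$. By \eqref{eq:interior} and the parallelogram law, $|Q_V|^2+\rho^2|Z|^2\le1$ for some $\rho>0$. So $|Q_V|<1$ away from the sources. At a source, \eqref{eq:interior} gives
\[
(|Q_V|^2)''(x_s)\pm2\rho\,\Re\big(\bar\sigma_sZ''(x_s)\big)\le0 .
\]
The zero of $Z$ at $x_s$ has order exactly two, so $c$ can be chosen to make the second term non-zero. Hence $(|Q_V|^2)''(x_s)<0$. \qed

\section{Proof of Lemma \ref{lem:inphase}}\label{app:inphase}

Let $\kappa(x)=\sin x/x$ and $\theta=0$. Put $a=(m+k_2)/C_+>0$, $\zeta=k_1/(m+k_2)$, $y=x-h$ and $\phi=\kappa-\zeta\kappa'$. Then $P=R^2$, where
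\begin{equation}\label{eq:R}
R(x)=a\big[\kappa(y)+\zeta\kappa'(y)+\phi(y+\beta)\big]=2a\int_0^1\psi(f)\cos fx\,df,\qquad\psi(f)=\cos fh+\zeta f\sin fh .
\end{equation}
We know that $R(h)=1$ and $R'(h)=0$. We must show that $R''(h)<0$, and that $|R(x)|<1$ for $x\ge0$, $x\ne h$.

\paragraph{Step 1: elementary bounds.}
The positive critical points of $\kappa$ are $4.493\ldots$, $7.725\ldots$, $10.904\ldots$, and so on. The critical values $-0.2172\ldots$, $0.1283\ldots$, $-0.0913\ldots$ alternate in sign and decrease in modulus. Also $|\kappa'|\le1/2$.

Since $\kappa''=-\kappa-2\kappa'/x$, the function $E=(\kappa^2+\kappa'^2)^{1/2}$ satisfies $(E^2)'=-4\kappa'^2/x$ and decreases on $(0,\infty)$. We will use
\[
E(2.7)<0.425,\qquad E(\pi)<0.319,\qquad E(5)<0.215,\qquad E(2\pi)=1/(2\pi).
\]
Next,
\begin{equation}\label{eq:V}
(\kappa''(z)^2+\kappa'''(z)^2)^{1/2}\le V(z):=\frac1z+\frac1{2z^2},\qquad z\ge3 .
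\end{equation}
Indeed, with $t=1/z$, the vector $z(\kappa'',\kappa''')$ is the image of $(\sin z,\cos z)$ under the matrix $\left(\begin{smallmatrix}2t^2-1&-2t\\3t-6t^3&6t^2-1\end{smallmatrix}\right)$. The norm of this matrix is $(1-\frac74t^2+t^4+9t^6)^{1/2}+\frac t2(1+4t^2+36t^4)^{1/2}$. Using $\sqrt{1+s}\le1+s/2$, it is at most $1+t/2$ for $t\le1/3$.

Finally,
\begin{equation}\label{eq:zeta}
|\zeta|\le2/3,\quad\text{and hence}\quad\sqrt{1+\zeta^2}<1.202,\qquad\text{for }\beta\ge\pi .
\end{equation}
With $t=1/\beta$, this is equivalent to $U:=3|k_1|+4tk_1+2k_0\le2/3$. For $\beta\ge2\pi$ we have $U\le((3+4t)^2+4)^{1/2}E(2\pi)<0.661$. For $\pi\le\beta\le2\pi$ we have $k_0\le0$ and $k_1=t(\cos\beta-k_0)$. If $k_1\le0$, then $|k_1|\le t$ and $U\le t(3-4t)\le9/16$. If $k_1>0$, then
\[
U=t(3+4t)\cos\beta+(2-3t-4t^2)k_0\le t(3+4t)\cos\beta .
\]
The right side is at most $0$ on $[\pi,3\pi/2]$, below $0.817\cdot0.776$ on $[3\pi/2,5.6]$, and below $0.664$ on $[5.6,2\pi]$.

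\paragraph{Step 2: monotonicity when $h<\pi$.}
We use a sign-change argument of the classical variation-diminishing type. The condition $R'(h)=0$ says that $\Psi(f)=\int_0^f\psi(s)\,s\sin sh\,ds$ vanishes at $f=1$. The ratio $\psi(f)/(f\sin fh)=\zeta+\cot(fh)/f$ is strictly decreasing on $(0,1]$. So $\psi$ changes sign once, from positive to negative, and $\Psi>0$ on $(0,1)$. Integration by parts gives
\begin{equation}\label{eq:mono}
R'(x)=-2a\int_0^1\Psi'(f)\frac{\sin fx}{\sin fh}\,df=2a(h^2-x^2)\int_0^1\frac{\Psi(f)\,I(f,x)}{\sin^2fh}\,df,
\end{equation}
where $I(f,x)=\int_0^f\sin sx\sin sh\,ds$.

Put $X=4.49$ if $h\le\pi/2$, and $X=h+2.7$ if $\pi/2<h<\pi$. We claim that $I(f,x)>0$ for $0<f\le1$ and $0<x\le X$. This is clear for $x\le\pi$. For $\pi<x\le X<2\pi$, the function $I(\cdot,x)$ first increases and then decreases, so it suffices to check $f=1$. There
\[
I(1,x)=\frac{\kappa(x-h)-\kappa(x+h)}2=\frac{\sin x\sin h\,(h\cot h-x\cot x)}{x^2-h^2}.
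\]
If $h\le\pi/2$, this is positive because $\sin x<0$ and $x\cot x>1>h\cot h$. Otherwise it is positive because $\kappa(x-h)\ge\kappa(2.7)>0.15>\kappa(x+h)$.

By \eqref{eq:mono}, $R$ increases strictly on $[0,h]$, decreases strictly on $[h,X]$, and has $R''(h)<0$. Moreover,
\[
R(0)+1=R(0)+R(h)=2a\int_0^1\Psi'(f)\frac{\cot(fh/2)}f\,df>0 .
\]
The last inequality follows by integration by parts, since $\Psi=O(f^3)$ and $\cot(fh/2)/f$ decreases. For $h<\pi$ it thus remains only to prove $|R|<1$ on $[X,\infty)$.

\paragraph{Step 3: the neighborhood of the source when $h\ge\pi$.}
For $|y|\le2.7$, Taylor's formula and \eqref{eq:R} give
\begin{equation}\label{eq:taylor}
\frac{2(1-R)}{ay^2}=A(y)-\zeta T(y)-\int_0^12(1-s)\,\phi''(\beta+sy)\,ds,
\end{equation}
where $A(y)=2(1-\kappa(y))/y^2$ and $T(y)=2(\kappa'(y)+y/3)/y^2$. In this range $A(y)=\int_0^1f^2\kappa(fy/2)^2df$ decreases with $|y|$, and $A(\pi/2)>0.294$, $A(2.7)>0.230$. The function $T$ has the sign of $y$, and $|y|/15-|y|^3/420\le|T|\le|y|/15$. By \eqref{eq:V}, $|\phi''|\le\sqrt{1+\zeta^2}\,V$.

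Suppose $\zeta y\le0$. Since $V$ is convex and decreasing, the integral in \eqref{eq:taylor} is at most
\[
\sqrt{1+\zeta^2}\,\big(\tfrac23V(2\pi)+\tfrac13V(2\pi-2.7)\big)<0.221\,(1+|\zeta|/3).
\]
For $|y|\le\pi/2$ this is below $0.271<A(y)$. For $\pi/2\le|y|\le2.7$ it is below $0.230+0.095|\zeta|\le A(y)-\zeta T(y)$. So \eqref{eq:taylor} is positive. At $y=0$ this gives $R''(h)<0$.

Suppose $\zeta y>0$. Then either $y>0$, or $k_1<0$ and hence $\beta>7.7$. For $|y|\le\pi/2$ we therefore have $\beta+sy\ge6.1$. Since $V(6.1)<0.178$, expression \eqref{eq:taylor} is at least $0.294-0.070-1.202\cdot0.178>0$.

Thus $R<1$ for $0<|y|\le2.7$, except possibly when $\zeta y>0$ and $|y|>\pi/2$.

\paragraph{Step 4: the size of $a$.}
We now know that $R''(h)=-(m^2-k_2^2+k_1k_3)/C_+$ is negative for every $\beta>0$. Differentiating $1/a=1+k_0-k_1^2/(m+k_2)$ with respect to $\beta$ gives
\[
(1/a)'=k_1\,\frac{m^2-k_2^2+k_1k_3}{(m+k_2)^2},
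\]
which has the sign of $k_1$. So the local minima of $1/a$ are those of $\kappa$, and there $1/a=1+k_0$. Also $1/a\to8/9$ as $\beta\to0$, $1/a\to1$ as $\beta\to\infty$, and $1/a=1-3/(4\pi^2-6)>0.91$ at $\beta=2\pi$. Consequently
\[
a<1.28\quad\text{for all }\beta,\qquad a<1.101\quad\text{for }\beta\ge2\pi .
\]

\paragraph{Step 5: the remaining ranges.}
For $\beta\ge\pi$, \eqref{eq:R} and \eqref{eq:zeta} give $|R|\le1.202\,a\,(E(|y|)+E(x+h))$.

\emph{Case $h\ge\pi$.} If $|y|\ge2.7$, then $|R|\le1.202\cdot1.101\,(0.425+0.319)<0.99$. If $|y|\le2.7$, then $\kappa(y)>0$, so $R\ge-1.101\,(1/3+1.202\cdot0.319)>-1$. In the range left open in Step~3, we have $\zeta\kappa'(y)\le0$, $\kappa(y)\le2/\pi$ and $x+h\ge5$. Hence $R\le1.101\,(0.637+1.202\cdot0.215)<0.99$.

\emph{Case $\pi/2<h<\pi$.} For $x\ge X$ we have $y\ge2.7$ and $x+h\ge5$. Hence $|R|\le1.202\cdot1.28\,(0.425+0.215)<0.99$.

\emph{Case $h\le\pi/2$.} Put $\eta=\zeta h\le0$. The Taylor bounds
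\[
\beta k_1\ge-\frac{\beta^2}3+\frac{\beta^4}{30}-\frac{\beta^6}{840},\qquad m+k_2\ge\frac{\beta^2}{10}-\frac{\beta^4}{168}
\]
give $3\beta k_1+10(m+k_2)\ge\beta^4(\frac{17}{420}-\frac{\beta^2}{280})>0$, that is, $\eta\ge-5/3$. Since $\psi''+h^2\psi=2\eta\cos fh$ and $\psi'(0)=0$, two integrations by parts in \eqref{eq:R} yield
\[
(x^2-h^2)R(x)=2a\big[\psi(1)\,x\sin x+\psi'(1)\cos x-\eta\,u(x)\big].
\]
Here $\psi(1)=\cos h+\eta\kappa(h)$ and $\psi'(1)=-h\sin h+\eta(\kappa(h)+\cos h)$. On $[0,\pi/2]$ we have $\frac13\sin h\le-\kappa'(h)\le\frac12\sin h$. It follows that $\frac53\kappa(h)-\cos h$ increases and that $h\sin h+\frac53(\kappa(h)+\cos h)$ decreases. Therefore $|\psi(1)|\le10/(3\pi)<1.07$ and $|\psi'(1)|\le10/3$. For $x\ge4.49$ we also have $|u(x)|\le0.44$, so
\[
|R(x)|\le2.56\;\frac{(1.07^2x^2+100/9)^{1/2}+0.74}{x^2-\pi^2/4}.
\]
The right side decreases in $x$ and is below $0.96$ at $x=4.49$. This completes the proof. \qed

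\end{document}
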